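# Alphabet-Free Global Convergence of Blahut–Arimoto Dynamics: Rates from the Spectral Gap and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete Blahut–Arimoto (BA) iteration for rate-distortion problems on finite alphabets. We assume an interior fixed point $q^*$ with spectral gap $\lambda_*>0$ and a positive initial law $q_0$. Write $D_n=D_{\rm KL}(q^*\|q_n)$ and $U=\max_y\log(q^*(y)/q_0(y))$. Four results are proved.

(i) From the first iteration on, $D_n\le D_0\,(1+\lambda_*n/(6+3U))^{-\lambda_*/9}$.

(ii) After an explicit entry time $N_*$, which is sublinear in $1/\min_y q^*(y)$ for fixed $\lambda_*$ and $U$, we have $D_n\le3(1-\lambda_*)^{2(n-N_*)}D_{N_*}$.

(iii) Fix $0<\lambda<1$ and $R>1$. Over all problems with $\lambda_*\ge\lambda$ and all starts with $\max(q_0/q^*)\le R\min(q_0/q^*)$, convergence is uniformly exponential if and only if $R\le(\lambda/(1-\lambda))^2$. Above this threshold the worst-case error decays polynomially.

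(iv) The best exponent in a bound of type (i), over problems with $\lambda_*\ge\lambda$, is of order $\log(1/(1-\lambda))$ for $\lambda\ge1/2$. For small $\lambda$ it lies between $\lambda/9$ and $60\sqrt\lambda$.

These results strengthen Wang's two-stage convergence theorem for the discrete iteration under its own hypotheses.

## I. Introduction

The BA algorithm [2], [3] evaluates a rate-distortion function by repeatedly reweighting the reproduction law. Wang [1] organises its convergence theory around the relaxation kernel of an interior fixed point and the smallest eigenvalue $\lambda_*$ of that kernel. The two-stage theorem of [1, Appendix A] asserts that, if $\lambda_*>0$, then

$$D_{\rm KL}(q^*\|q_n)\le C(q_0)\,(1-3\lambda_*/4)^{2(n-N_*)}\qquad(n\ge N_*).$$

There the entry time $N_*$ involves two problem-dependent Lipschitz constants that are not evaluated, and no rate for the iterates is given before entry.

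This leaves two questions. Does the gap, which is computed at a single point, control the whole trajectory independently of the alphabets? If it does, at what rate? We show that the gap gives a global polynomial rate, and we determine exactly for which initial ratios it gives a uniform exponential one.

### A. Main Contributions

All results concern finite alphabets, an interior fixed point with $\lambda_*>0$, and a positive start.

**(i) A reverse data-processing inequality** (Section III). The free-energy gap bounds the squared Hellinger distance to $q^*$ on the whole open simplex, with constant $8/\lambda_*^2$.

**(ii) Two-stage convergence with numerical constants** (Section V). The first stage has an alphabet-free polynomial rate. The second has the factor $(1-\lambda_*)^2$ in place of $(1-3\lambda_*/4)^2$. The entry time depends only on $\lambda_*$, $U$ and $\min q^*$.

**(iii) A sharp threshold** (Section VI). Over problems with $\lambda_*\ge\lambda$ and initial ratio at most $R>1$, exponential convergence is uniform exactly when $\sqrt R\le\lambda/(1-\lambda)$. For $\lambda\le1/2$ it therefore fails for every $R>1$.

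**(iv) Matching bounds** (Section VII). The optimal polynomial exponent is determined up to absolute constant factors for $\lambda\ge1/2$. Above the threshold, the exponent of the worst-case entry time in $1/\min q^*$ is determined up to absolute constant factors for every $\lambda\in(0,1)$.

### B. Relation to Prior Work

*Global sublinear bounds.* The $O(1/n)$ bound on the objective goes back to Arimoto [3] for capacity and Boukris [4] for rate distortion. Geometric treatments are due to Csiszár and Tusnády [5] and Hayashi [6]. We use the classical inequalities behind this bound (Lemma 3). With a positive gap we improve it to $O(n^{-1-\lambda_*/9})$, with a constant depending only on $\lambda_*$ and $U$, and we also obtain a rate for the iterates.

*Local rates.* Reading the asymptotic rate from the Jacobian is classical. See [7] for EM, [8], [9] for capacity, and [10], [1] for rate distortion. The factor $(1-\lambda_*)^2$ is thus known asymptotically; our contribution is an explicit time from which it holds, together with lower bounds on the entry time. Han and Li [13] prove eventual exponential convergence of a quantum BA algorithm, with an unspecified entry time.

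*Global exponential rates.* Ramakrishnan et al. [11] and He, Saunderson and Fawzi [12] obtain exponential convergence from uniform expansion or relative strong convexity assumptions. Expansion coefficients are studied by Belzig et al. [14]. We assume a spectral bound at $q^*$ only.

### C. Organisation

Section II fixes notation. Sections III and IV prove the global and local estimates that Section V combines. Section VI establishes the threshold, and Section VII treats exponents and entry times. Section VIII concludes. Appendices A and B contain the arguments for large and small gaps.

## II. Setup

We first rewrite the iteration in terms of the ratio $q/q^*$. It then depends only on the equilibrium joint law of source and reproduction.

### A. BA Operator and Fixed Points

Let $\mathcal X,\mathcal Y$ be finite with $|\mathcal Y|\ge2$. Fix a positive source law $p$, a real distortion $d$ and $\beta>0$. Put

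$$Z_q(x)=\sum_yq(y)e^{-\beta d(x,y)},\qquad(\mathcal Tq)(y)=\sum_xp(x)\frac{q(y)e^{-\beta d(x,y)}}{Z_q(x)}.$$

The iteration is $q_{n+1}=\mathcal Tq_n$ with $q_0>0$. The free energy is $F(q)=-\sum_xp(x)\log Z_q(x)$. A *problem* means such data together with a positive fixed point $q^*$ of $\mathcal T$.

The law $\mu(x,y)=p(x)q^*(y)e^{-\beta d(x,y)}/Z_{q^*}(x)$ has marginals $p$ and $q^*$. Let $(X,Y)\sim\mu$. Expectations $\mathbb E$ and $L^2$ norms $\|\cdot\|$ refer to $\mu$. Define

$$Pf(x)=\mathbb E[f(Y)\mid X=x],\qquad P^*g(y)=\mathbb E[g(X)\mid Y=y].$$

If $f=q/q^*$, then $Z_q=Z_{q^*}Pf$. Hence $f^+=\mathcal Tq/q^*$ is given by

$$f^+=f\cdot P^*(1/Pf).\tag{1}$$

The right side is unchanged when $f$ is multiplied by a constant. Recursion (1) makes sense for every joint law $\mu$ with positive marginals, and our convergence bounds are proved in that generality.

### B. The Relaxation Kernel

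**Definition 1 (Relaxation kernel and gap).** Let $G=P^*P$. It is a stochastic matrix, self-adjoint and positive semidefinite on $L^2(q^*)$. Its smallest eigenvalue is denoted $\lambda_*$.

Constants have the largest eigenvalue, $1$. On identifying a mean-zero function $\phi$ with the tangent vector $q^*\phi$, we therefore recover the kernel and gap of [1].

Throughout, $\lambda$ denotes a number in $(0,\lambda_*]$, and $\varepsilon=1-\lambda$. Thus $\|Pg\|^2\ge\lambda\|g\|^2$ for every $g$.

**Lemma 2 (Realisation).** *Let $\mu$ have positive marginals and gap greater than $\lambda$. For fixed $q_0$ and $n$, its $n$-th iterate is a limit of $n$-th iterates of problems with the same $q^*$ and $q_0$ and with gap greater than $\lambda$.*

*Proof.* The law $\mu_\delta=(1-\delta)\mu+\delta\,p\otimes q^*$ is positive, has the same marginals, and has gap $(1-\delta)^2\lambda_*$. It is the equilibrium law of the problem with $\beta d=-\log(\mu_\delta/(p\otimes q^*))$. Let $\delta\to0$ in (1). ∎

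### C. Error Functionals

Write $f_n=q_n/q^*$, $w_n=-\log f_n$ and

$$U=\max w_0,\qquad R_n=\frac{\max f_n}{\min f_n},\qquad q^*_{\min}=\min_yq^*(y).$$

Let $h(s)=s-1-\log s$. Since $\mathbb Ef_n=1$,

$$D_n:=D_{\rm KL}(q^*\|q_n)=\mathbb Eh(f_n),\qquad\Phi_n:=F(q_n)-F(q^*)=\mathbb Eh(Pf_n).$$

For a general $\mu$ the last expression defines $\Phi_n$. Note that $D_0\le U\le\log R_0$. Integrating $h'(s)=(s-1)/s$ gives

$$\frac{(s-1)^2}{2\max(s,1)}\le h(s)\le\frac{(s-1)^2}{2\min(s,1)}.\tag{2}$$

**Lemma 3 (Classical monotonicity).** *We have $D_n-D_{n+1}\ge\Phi_n\ge\Phi_{n+1}$. Consequently*

$$\Phi_n\le D_j/(n-j+1)\qquad(0\le j\le n).\tag{3}$$

*Proof.* By Jensen's inequality, $D_n-D_{n+1}=\mathbb E\log P^*(1/Pf_n)\ge\Phi_n$. Next, $Pf_{n+1}(x)/Pf_n(x)$ is the average of $f_{n+1}/f_n$ with weights proportional to $\mu(x,y)f_n(y)$. Jensen's inequality gives $\Phi_n-\Phi_{n+1}\ge D_{\rm KL}(q_{n+1}\|q_n)\ge0$. Summing the first inequality from $j$ to $n$ gives (3). ∎

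## III. A Reverse Data-Processing Inequality

The gap is a statement about $L^2$ norms, whereas $h$ grows only linearly. Large values of $f$ therefore need separate control. We obtain it from the fact that the gap also forces a pointwise inequality.

**Lemma 4 (Splitting).** *There is a stochastic matrix $Q$ with stationary law $q^*$ such that $G=\lambda I+\varepsilon Q$. For $f>0$,*

$$Gf\ge\lambda f,\qquad1/f^+\le Gf/f.\tag{4}$$

*Proof.* We have $G(y,y)=\|P\mathbf 1_y\|^2/\|\mathbf 1_y\|^2\ge\lambda$, so $G-\lambda I$ has nonnegative entries. This gives $Q$ (take $Q=I$ if $\varepsilon=0$) and the first inequality. The second follows from $P^*(1/Pf)\ge1/P^*Pf$. ∎

**Theorem 5 (Reverse data processing).** *Let $f>0$ and $\Phi=\mathbb Eh(Pf)$. Put $\hat f=\min(f,2/\lambda)$ and $\check f=f-\hat f$. Then*

$$\mathbb E\check f\le\frac{4\Phi}{3\lambda},\qquad\|\hat f-1\|^2\le\frac{20\Phi}{3\lambda^2}.\tag{5}$$

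*In particular, $\mathbb E(\sqrt f-1)^2\le8\Phi/\lambda^2$.*

*Proof.* The tangent to $h$ at $4$ shows that $(s-2)_+\le\frac43h(s)$. By (4) and Jensen's inequality,

$$\lambda\,\mathbb E\check f=\mathbb E(\lambda f-2)_+\le\mathbb E(Gf-2)_+\le\mathbb E(Pf-2)_+\le\tfrac43\Phi.$$

For the second bound we estimate $(P\hat f-1)^2$ pointwise.

Where $P\hat f\ge1$, we have $P\hat f\le\min(Pf,2/\lambda)$. So (2) gives $(P\hat f-1)^2\le(4/\lambda)h(Pf)$.

Where $P\hat f<1$, we use that $s\mapsto(1-s)_+^2$ is $2$-Lipschitz on $[0,\infty)$. With (2), this gives $(P\hat f-1)^2\le2h(Pf)+2P\check f$.

Therefore

$$\lambda\|\hat f-1\|^2\le\|P\hat f-1\|^2\le\frac{4\Phi}\lambda+2\,\mathbb E\check f\le\frac{20\Phi}{3\lambda}.$$

The last assertion follows from $(\sqrt f-1)^2\le(\hat f-1)^2+\check f$. ∎

## IV. Spectral Gap and Local Exponential Convergence

The nonlinear remainder in (1) carries the same factor $\varepsilon$ as the linear term. This lets us keep the linearised rate without loss.

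**Lemma 6 (One-step bounds).** *Let $r_n=\max|1/Pf_n-1|$. Then*

$$\|f_{n+1}-1\|\le\varepsilon(1+2r_n)\|f_n-1\|,\tag{6}$$

$$\sqrt{R_{n+1}}\le\lambda+\varepsilon R_n.\tag{7}$$

*Proof.* Write $f=f_n$ and $v=f-1$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$, so that $G(y,z)=\Pr(Y'=z\mid Y=y)$. By (1),

$$f^+(y)-1=\mathbb E\Big[\frac{f(y)-f(Y')}{Pf(X)}\,\Big|\,Y=y\Big].\tag{8}$$

Replacing the denominator by $1$ gives $(I-G)v$, whose norm is at most $\varepsilon\|v\|$. The error in this replacement is at most

$$r_n\sum_zG(y,z)|v(y)-v(z)|\le r_n\varepsilon\big(|v|+Q|v|\big)(y).$$

Since $Q$ contracts $L^2(q^*)$, (6) follows.

The event $Y'\ne y$ has conditional probability at most $\varepsilon$. Hence (8) gives $f^+\le1+\varepsilon(R_n-1)=\lambda+\varepsilon R_n$. By (4), also $1/f^+\le\lambda+\varepsilon R_n$. These two bounds give (7). ∎

**Proposition 7 (Entry criterion).** *If $\Phi_N\le\lambda^3q^*_{\min}/256$, then for all $j\ge0$,*

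$$\max|f_{N+j}-1|\le\tfrac18,\qquad D_{N+j}\le3\varepsilon^{2j}D_N.$$

*Proof.* Let $v_j=f_{N+j}-1$ and $M=\max f_N\ge1$. By (2),

$$\Phi_N\ge\frac{\lambda\|v_0\|^2}{2M}\ge\frac{\lambda q^*_{\min}(M-1)^2}{2M}.$$

The hypothesis forces $M<2$, and then $\|v_0\|\le\lambda\sqrt{q^*_{\min}}/8$.

We claim that $\|v_j\|\le(\lambda\sqrt{q^*_{\min}}/8)(1-5\lambda/7)^j$. If this holds at $j$, then

$$\max|v_j|\le\tfrac\lambda8(1-5\lambda/7)^j,\qquad r_{N+j}\le\tfrac\lambda7(1-5\lambda/7)^j.$$

Since $(1-\lambda)(1+2\lambda/7)\le1-5\lambda/7$, inequality (6) gives the claim at $j+1$.

It follows that $\sum_j2r_{N+j}\le2/5$. So (6) gives $\|v_j\|\le e^{2/5}\varepsilon^j\|v_0\|$. Finally, (2) gives $\frac49\|v_j\|^2\le D_{N+j}\le\frac47\|v_j\|^2$, and $\frac97e^{4/5}<3$. ∎

## V. Two-Stage Global Convergence

Theorem 5 does not bound $D_n$ by a multiple of $\Phi_n$, because $f_n$ may be extremely small at some letters. Driving letters to small values costs dissipation, however. Accounting for that cost produces a Lyapunov function that depends on the past of the trajectory.

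**Theorem 8 (Two-stage global convergence).** *Let $q^*$ be an interior fixed point with $\lambda_*>0$, and let $q_0>0$. Put*

$$\tau=\frac{6(2+U)}{\lambda_*},\qquad N_*=\left\lceil\tau\Big(\frac{86}{\lambda_*^2\,q^*_{\min}}\Big)^{9/(9+\lambda_*)}\right\rceil.$$

*(A) (Global phase) For all $n\ge1$,*

$$D_n\le D_0\Big(1+\frac{2n}\tau\Big)^{-\lambda_*/9},\qquad\Phi_n\le\frac{\lambda_*}3\Big(\frac\tau n\Big)^{1+\lambda_*/9}.\tag{9}$$

*(B) (Local phase) For all $n\ge N_*$, we have $\max|q_n/q^*-1|\le1/8$ and*

$$D_n\le3\,(1-\lambda_*)^{2(n-N_*)}D_{N_*}.$$

*Proof.* Take $\lambda=\lambda_*$. Once $D_n=0$ the bounds are trivial, so we consider only indices with $D_n>0$. Define

$$s_n=\sqrt{2\Phi_n},\qquad S_n=\sqrt{D_0}+\|(w_0)_+\|+\sum_{k<n}s_k.$$

*Step 1 (Cost of depleting a letter).* By (4), $w_{k+1}\le w_k+\log Gf_k$. We have $(\log s)_+^2\le2h(s)$, and Jensen's inequality gives $\mathbb Eh(Gf_k)\le\Phi_k$. Hence $\|(w_{k+1})_+\|\le\|(w_k)_+\|+s_k$, and so

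$$\sqrt{D_0}+\|(w_n)_+\|\le S_n.$$

*Step 2 (Error against dissipation).* Where $f_n\ge1$, we have $h(f_n)\le(\hat f_n-1)^2+\check f_n$. By (5), this region contributes at most

$$\min(D_0,\,8\Phi_n/\lambda^2)\le(2s_n/\lambda)\sqrt{D_0}$$

to $D_n$. Where $f_n<1$, we have $h(f_n)\le(1-f_n)w_n$. By Cauchy–Schwarz and (5), this region contributes at most $(2s_n/\lambda)\|(w_n)_+\|$. With $b=\lambda/4$, Step 1 therefore gives

$$s_nS_n\ge2bD_n.\tag{10}$$

*Step 3 (A Lyapunov function).* Lemma 3 and (10) give

$$D_{n+1}\le D_n-s_n^2/2\le D_n(1-bs_n/S_n).$$

Since $b\le1$, also $(S_{n+1}/S_n)^b\le1+bs_n/S_n$. Thus $D_nS_n^b$ is nonincreasing.

*Step 4 (Integration).* Put $z_n=D_n/D_0$. Step 3 says that $S_n\le S_0z_n^{-1/b}$. Using (10) again in $D_{n+1}\le D_n-s_n^2/2$, we obtain

$$z_{n+1}\le z_n(1-cz_n^\gamma),\qquad c=\frac{2b^2D_0}{S_0^2},\quad\gamma=1+\frac2b\le\frac9\lambda.$$

The inequality $(1-x)^{-\gamma}\ge1+\gamma x$ gives $z_{n+1}^{-\gamma}\ge z_n^{-\gamma}+\gamma c$. Here $\gamma c\ge\lambda D_0/S_0^2$.

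For $w\ge0$ we have $e^{-w}\ge(2-w)/(2+w)$, that is, $w^2\le(2+w)h(e^{-w})$. Hence

$$S_0^2\le(1+\sqrt{2+U})^2D_0\le3(2+U)D_0.$$

So $z_n^{-\gamma}\ge1+2n/\tau$, which proves the first bound in (9).

*Step 5 (Entry).* Apply (3) with $j=\lceil n/2\rceil$ to get $\Phi_n\le(2D_0/n)(\tau/n)^{\lambda/9}$. Since $D_0\le U\le\lambda\tau/6$, the second bound in (9) follows. It gives $\Phi_{N_*}\le\lambda^3q^*_{\min}/258$, and Proposition 7 proves (B). ∎

**Remark 9 (Dependence on the start).** The entry-time bound printed in [1] involves $q_0$ only through $F(q_0)-F(q^*)$, and it needs correcting on this point. That difference is bounded on the simplex. But $\mathcal T$ extends continuously to the boundary and fixes every vertex, so starts near a vertex have arbitrarily long entry times. Some quantity such as $U$ must appear. Our proofs use none of the estimates in [1].

## VI. The Threshold for Uniform Exponential Convergence

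We now ask when the polynomial stage can be removed. For $0<\lambda<1$ and $R>1$, define

$$\mathcal E_n(\lambda,R)=\sup\{D_n:\ \lambda_*\ge\lambda,\ R_0\le R\}.$$

The supremum runs over problems on all finite alphabets and over positive starts. The number $\log R_0$ is the Hilbert projective distance from $q_0$ to $q^*$.

**Theorem 10 (Sharp threshold).** *Let $R_c=(\lambda/(1-\lambda))^2$. There are $c,C>0$, depending only on $\lambda$ and $R$, such that for all $n\ge1$:*

*(A) if $R<R_c$, then $c(1-\lambda)^{2n}\le\mathcal E_n(\lambda,R)\le C(1-\lambda)^{2n}$;*

*(B) if $R=R_c$, then $\mathcal E_n(\lambda,R)\le(1-\lambda/R^2)^n\log R$;*

*(C) if $R>R_c$, then $\mathcal E_n(\lambda,R)\ge c\,n^{-60\log(2/(1-\lambda))}$.*

### A. At and Below the Threshold

*Proof of (A) and (B).* Put $\chi=\varepsilon(1+\sqrt R)$. Then $R\le R_c$ is equivalent to $\chi\le1$. By (7),

$$\sqrt{R_{n+1}}-1\le\varepsilon(\sqrt{R_n}+1)(\sqrt{R_n}-1).$$

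For $\chi\le1$, induction gives $\sqrt{R_n}-1\le\chi^n(\sqrt R-1)$, and hence

$$R_n-1\le\chi^n(R-1).\tag{11}$$

Since $\mathbb Ef_n=1$, we have $1/R_n\le f_n\le R_n$ and $r_n\le R_n-1$. By (2),

$$\Phi_n\ge\lambda\|f_n-1\|^2/(2R)\ge\lambda D_n/R^2,$$

so Lemma 3 proves (B). If $\chi<1$, then (6), (11) and (2) give

$$D_n\le R^2e^{4(R-1)/(1-\chi)}\,\varepsilon^{2n}D_0.$$

For the lower bound in (A), let $Y$ be uniform on two letters. Let $X=Y$ with probability $\lambda'>\lambda$, and let $X$ be an erasure symbol otherwise. The gap is $\lambda'$, and (1) reads $f^+-1=(1-\lambda')(f-1)$. Take $f_0=1\pm\frac{R-1}{R+1}$. Then (2) gives

$$D_n\ge\tfrac14\Big(\frac{R-1}{R+1}\Big)^2(1-\lambda')^{2n}.$$

Apply Lemma 2 and let $\lambda'\downarrow\lambda$. ∎

### B. Above the Threshold

The example is a path of letters with decreasing equilibrium masses. A depleted letter inflates its successor, which in turn depletes the next letter for twice as long.

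*Proof of (C). Step 1 (The path).* Let $\mathcal Y=\{0,\dots,m\}$ with $m$ even. Choose parameters $\varepsilon_i\in(0,1)$ and $0<t_i\le\varepsilon_i/4$ for $1\le i\le m$. With $\varepsilon_0=t_0=t_{m+1}=0$, we require

$$\varepsilon_i+t_i+2t_{i+1}<\varepsilon\qquad(0\le i\le m).\tag{12}$$

We say that $y$ *emits* $x$ with probability $\Pr(X=x\mid Y=y)$. For $1\le i\le m$ there is a source letter $x_i$ emitted only by $i-1$ and $i$, according to these rules:

- Each $i<m$ emits $x_{i+1}$ with probability $t_{i+1}^2$.
- An odd $i$ emits $x_i$ with probability $\varepsilon_i$.
- An even $i\ge2$ emits $x_i$ with probability $1-t_{i+1}^2$.
- Any remaining probability goes to a source letter emitted by $i$ alone.

Define $q^*$ by

$$\frac{q^*(i)}{q^*(i-1)}=\frac{t_i^3}{(1-t_i)\varepsilon_i}\quad(i\text{ odd}),\qquad\frac{q^*(i)}{q^*(i-1)}=\frac{t_i^2(1-\varepsilon_i)}{(1-t_{i+1}^2)\varepsilon_i}\quad(i\text{ even}).\tag{13}$$

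Then $\Pr(Y=i\mid X=x_i)$ equals $t_i$ for odd $i$ and $1-\varepsilon_i$ for even $i$. The ratios in (13) are at most $1/2$, so $q^*(0)\ge1/2$ and $q^*_{\min}=q^*(m)$.

The matrix $G$ is tridiagonal, with $G(i,i-1)\le\varepsilon_i$ and $G(i-1,i)\le t_i^2$. It is similar to a symmetric matrix with the same diagonal and with off-diagonal entries $\sqrt{G(i,i-1)G(i-1,i)}\le t_i$. Gershgorin's theorem and (12) give $\lambda_*>\lambda$.

*Step 2 (Alternating variables).* Put $\xi_i=f(i)$ for odd $i$ and $\xi_i=1/f(i)$ for even $i$. Start from $\xi_i=\sqrt R$ for all $i$, so that $R_0=R$. Normalising this start does not affect later iterates.

Suppose all $\xi_i\ge1$. For every $x$ emitted by $i$, the ratio $f(i)/Pf(x)$ is at least $1$ if $i$ is odd and at most $1$ if $i$ is even. So all $\xi_i^+\ge1$, and the property persists. Writing out (1) then gives

$$\xi_i^+\ge1-\varepsilon_i+\frac{\varepsilon_i}{t_i+(\xi_{i-1}\xi_i)^{-1}}\qquad(i\text{ odd}),\tag{14}$$

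$$\frac1{\xi_i^+}\le\frac1{1-\varepsilon_i+\varepsilon_i\xi_{i-1}\xi_i}+\frac{t_{i+1}}{\xi_i}\qquad(i\ge2\text{ even}).\tag{15}$$

*Step 3 (Amplification).* Put $\alpha=\varepsilon/2$ and $t=\alpha^8$. Since $R>R_c$, we can choose $\varepsilon'<\varepsilon$ with $\varepsilon'(1+\sqrt R)>1$. The sequence

$$\rho_0=\sqrt R,\qquad\rho_{n+1}=1-\varepsilon'+\varepsilon'\rho_n^2$$

increases to infinity, because $\rho_{n+1}-1=\varepsilon'(\rho_n+1)(\rho_n-1)$. Fix $n_1$ with $\rho_{n_1}>1/t$, and an even $m_0\ge n_1+4$. For $m=m_0+2k$ set

$$\varepsilon_i=\begin{cases}\varepsilon'&i\le m_0,\\ \alpha&i>m_0,\end{cases}\qquad t_i=\begin{cases}t'&i\le m_0+1,\\ t&i>m_0+1,\end{cases}\qquad(1\le i\le m).$$

The conditions of Step 1 hold for all sufficiently small $t'\le t$.

The lower bounds on $\xi_i^+$ in (14) and (15) are continuous and increasing in $\xi_{i-1}$ and $\xi_i$. For $1\le i\le m_0$, both tend to $1-\varepsilon'+\varepsilon'\xi_{i-1}\xi_i$ as $t'\to0$. By induction on $n$,

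$$\xi_i(n)\ge\rho_n-o(1)\qquad(n\le i\le m_0)$$

as $t'\to0$, uniformly in $k$. We may therefore fix $t'$, independently of $k$, so that $\xi_{m_0}\ge1/t$ at the five times $n_1,\dots,n_1+4$.

*Step 4 (Doubling).* Let $i$ be even with $m_0\le i<m$. Suppose $\xi_i\ge1/t$ at times $s,\dots,s+\ell-1$, where $\ell\ge5$.

By (14), $\xi_{i+1}\ge\alpha/(2t)$ at times $s+1,\dots,s+\ell$. By (15),

$$\xi_{i+2}/\xi_{i+2}^+\le1/(\alpha\xi_{i+1})+t.$$

The right side is at most $3\alpha^6\le\alpha^4$ at those $\ell$ times, and at most $\alpha^{-2}$ at all times. Hence

$$\xi_{i+2}(s+1+j)\ge\alpha^{-4j}\quad(0\le j\le\ell),\qquad\xi_{i+2}(s+1+\ell+j)\ge\alpha^{-4\ell+2j}\quad(j\ge0).$$

So $\xi_{i+2}\ge1/t$ from time $s+3$ to time $s+3\ell-3$. This interval contains $3\ell-5\ge2\ell$ times.

*Step 5 (Conclusion).* After $k$ doublings, there is a time $n\ge2^k$ with $f_n(m)\le t\le2^{-8}$. By (13), each of the $k$ pairs of letters after the first pair multiplies the equilibrium mass by at least $t^5$. Lemma 2 now supplies a problem with $\lambda_*>\lambda$, $R_0=R$ and

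$$q^*_{\min}=q^*(m)\ge c_0\alpha^{40k},\qquad f_n(m)\le2^{-7}\ \text{ for some }n\ge2^k,\tag{16}$$

where $c_0>0$ does not depend on $k$.

Since $h(2^{-7})>1$ and $D_n$ is nonincreasing, $\mathcal E_n\ge c_0\alpha^{40k}$ for every $n\le2^k$. Take $k=\lceil\log_2n\rceil$ and note that $40/\log2<60$. ∎

**Remark 11 (Uniform initialisation).** Part (C) remains true if $q_0$ is required to be uniform.

To see this, run the construction with a slightly smaller $R$, and move $q_0$ to a nearby rational law $(k_y/N)_y$. Draw $J_y$ uniformly from $\{1,\dots,k_y\}$, independently of each other and of $(X,Y)$. Replace $(X,Y)$ by $((X,J),(Y,J_Y))$, where $J=(J_y)_y$. The uniform law now has ratio $f_0(y)$ at the letter $(y,j)$, and (1) is unchanged on functions of $y$ alone.

If $g(y,j)$ has mean $\bar g(y)$ and variance $v(y)$ in $j$, the new operator $\tilde P$ satisfies

$$\|\tilde Pg\|^2=\|P\bar g\|^2+\sum_yq^*(y)G(y,y)v(y)\ge\lambda_*\|g\|^2.$$

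So the gap does not decrease, and Lemma 2 applies.

## VII. The Optimal Exponent and the Entry Time

Theorem 10 shows that the polynomial form of (9) is necessary. We next measure the best possible exponent. For $0<\lambda<1$, let $\kappa(\lambda)$ be the supremum of those $\kappa$ for which there is a constant $C=C(\lambda,\kappa)$ with

$$D_n\le C\,D_0\Big(\frac{1+U}n\Big)^\kappa\qquad(n\ge1)\tag{17}$$

for all problems with $\lambda_*\ge\lambda$ and all positive starts.

**Theorem 12 (Optimal exponent).** *Let $L=\log(1/(1-\lambda))$. Inequality (17) holds with $\kappa=L/300$, and*

$$L/300\le\kappa(\lambda)\le60(L+\log2).$$

*For $\lambda\le5\cdot10^{-5}$, also $\lambda/9\le\kappa(\lambda)\le60\sqrt\lambda$.*

*Proof.* Since $D_n\le D_0$, inequality (17) for one exponent implies it for every smaller nonnegative exponent.

Theorem 8 gives (17) with exponent $\lambda/9$. If $L\le28$, then $\lambda=1-e^{-L}\ge L/29$, so this exponent exceeds $L/300$. If $L>28$, Proposition 14 in Appendix A gives the exponent $(L-\log2)/6>L/300$.

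The first upper bound follows from Theorem 10(C) with any fixed $R>\max(1,R_c)$, because $D_0\le U\le\log R$. The second is Proposition 15 in Appendix B. ∎

Let $N(\lambda,R,\theta)$ be the least $N$ such that $\max|q_n/q^*-1|\le1/2$ for all $n\ge N$, whenever $\lambda_*\ge\lambda$, $R_0\le R$ and $q^*_{\min}\ge\theta$.

**Corollary 13 (Worst-case entry time).** *Fix $0<\lambda<1$ and $R>1$. If $R<R_c$, then $N(\lambda,R,\theta)$ is bounded as $\theta\to0$. If $R>R_c$, then for all sufficiently small $\theta$,*

$$c\,\theta^{-1/(60(L+\log2))}\le N(\lambda,R,\theta)\le C\,\theta^{-1/(1+L/300)},$$

*where $c,C>0$ depend only on $\lambda$ and $R$. Both exponents of $1/\theta$ are within absolute constant factors of $1/(1+L)$.*

*Proof.* The first claim follows from (11). Theorem 12 and (3) give $\Phi_n\le C'n^{-1-L/300}$ with $C'=C'(\lambda,R)$, so Proposition 7 gives the upper bound. For the lower bound, use (16) with the largest $k$ such that $c_0\alpha^{40k}\ge\theta$. ∎

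## VIII. Conclusion

**Summary of results.** On finite alphabets, the gap at an interior fixed point and the initial ratio control the entire discrete BA trajectory. Below the threshold $R_c$, the worst-case KL error has exact order $(1-\lambda)^{2n}$. Above it, for $\lambda\ge1/2$, the worst-case error is $(1-\lambda)^{\Theta(\log n)}$ as $n\to\infty$. Each individual problem still reaches the factor $(1-\lambda_*)^2$ by the explicit time in Theorem 8.

**Open questions.** Our bounds on $\kappa(\lambda)$ do not match as $\lambda\to0$: its order between $\lambda$ and $\sqrt\lambda$ remains undetermined. We also have not found the exact exponential rate at $R=R_c$. The numerical constants have not been optimised.

## Appendix A. Faster Global Decay for Large Gaps

When $\varepsilon$ is small, a depleted letter recovers unless $Qf$ is very large there. We express this as a reflected recursion of the kind introduced by Lindley [15] for queues.

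**Proposition 14.** *Let $0<\varepsilon=1-\lambda$ satisfy $\Lambda:=\frac13\log\frac1{2\varepsilon}\ge9$, and suppose $\lambda_*\ge\lambda$. Put $\kappa=\Lambda/2$ and $n_0=\max(U,2^{\kappa+7})$. Then for all $n\ge0$,*

$$D_n\le D_0\Big(\frac{n_0+1}{n+1}\Big)^\kappa.$$

*Proof. Step 1 (Reflected recursion).* Let $V_k=(w_k-\log2)_+$ and $\zeta_k=\log(2\varepsilon Qf_k)$. By (4),

$$1/f_{k+1}\le\lambda+\varepsilon Qf_k/f_k.$$

If the left side exceeds $2$, the last term exceeds $\lambda$, and so $1/f_{k+1}\le2\varepsilon Qf_k/f_k$. Thus $V_{k+1}\le(V_k+\zeta_k)_+$. Iterating gives the pointwise bound

$$V_n\le\max\Big\{U+\sum_{k=0}^{n-1}\zeta_k,\ \max_{1\le j\le n}\sum_{k=j}^{n-1}\zeta_k\Big\}.$$

*Step 2 (Time-dependent truncation).* Fix $n\ge\max(U,1)$ and put $T_k=(en/(k+1))^\Lambda$ for $0\le k<n$. The numbers $\log(n/i)$, $1\le i\le n$, decrease in $i$ and have sum $\log(n^n/n!)\le n$. Therefore

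$$\sum_{k=j}^{n-1}\log(2\varepsilon T_k)=-2\Lambda(n-j)+\Lambda\sum_{i=j+1}^n\log\frac ni\le-\Lambda(n-j).$$

It follows that $V_n\le\sum_{k<n}(\log(Qf_k/T_k))_+$. Since $T_k\ge2/\lambda$, Jensen's inequality and (5) give

$$\mathbb E(\log(Qf_k/T_k))_+\le\mathbb E(f_k-T_k)_+/T_k\le3\Phi_k/T_k.$$

We also have $h(f_n)\le(\hat f_n-1)^2+\check f_n+V_n$. For $f_n\ge1/2$ this follows from (2) and $h'\le1$. For $f_n<1/2$ it follows from $h(f_n)\le h(1/2)+V_n\le\frac14+V_n$. Using (5) with $\lambda\ge1/2$, we obtain

$$D_n\le32\Phi_n+3e^{-\Lambda}\sum_{k<n}\Big(\frac{k+1}n\Big)^\Lambda\Phi_k.\tag{18}$$

*Step 3 (Induction).* Let $B=D_0(n_0+1)^\kappa$. The bound $D_n\le B(n+1)^{-\kappa}$ is immediate for $n\le n_0$. Let $n>n_0$ and assume it at all earlier times. By (3) with $j=\lfloor k/2\rfloor$,

$$\Phi_k\le B\,(2/(k+1))^{\kappa+1}\qquad(k\le n).$$

The first term in (18) is at most $\frac12B(n+1)^{-\kappa}$, because $n\ge2^{\kappa+7}$. The second is at most

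$$6\cdot2^\kappa e^{-\Lambda}Bn^{-2\kappa}\sum_{i=1}^ni^{\kappa-1}\le6(2/e)^\Lambda B(n+1)^{-\kappa}\le\tfrac12B(n+1)^{-\kappa}.$$

This closes the induction. ∎

## Appendix B. Slow Global Decay for Small Gaps

We construct a cascade in which the KL error passes to letters of half the mass, losing only a fraction $O(\sqrt\lambda)$ at each passage.

**Proposition 15.** *If $0<\lambda\le5\cdot10^{-5}$, then $\kappa(\lambda)\le60\sqrt\lambda$.*

*Proof. Step 1 (Construction).* Let $\sigma=\sqrt{2\lambda}\le1/100$ and fix $m\ge1$. Put

$$a_j=\Big(\frac{1+\sigma}2\Big)^j,\qquad A_k=\sum_{j=k}^ma_j\le2.1\,a_k.$$

The reproduction letters are $z_0,\dots,z_m$ and $y_0,\dots,y_{m-1}$. They emit source letters as follows:

- The letter $z_j$ emits $x_j$ with probability $1$.
- The letter $y_k$ emits $x_j$, for $k\le j\le m$, with probability $(1-\sigma^2)a_j/A_k$. With probability $\sigma^2$ it emits a source letter of its own.

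Give each $y_k$ equilibrium mass $\delta$. For small $\delta$, choose the masses of the $z_j$ so that $p(x_j)=c2^{-j}$, where $c$ normalises $p$.

As $\delta\to0$, the matrix of $G$ in the orthonormal basis of scaled indicators tends to a diagonal matrix. Its entries are $1$ at the $z_j$ and $\sigma^2=2\lambda$ at the $y_k$. Fix $\delta$ so small that $\lambda_*>\lambda$, $c\ge1/2$ and $q^*(z_j)\ge2^{-j-2}$ for all $j$.

Let $f_0(z_0)=e^{-U}$, and let $f_0$ be constant elsewhere. We will take $U$ large. Below, $O(1)$ denotes a quantity bounded independently of $U$ and of time; it may depend on $m$, $\sigma$ and $\delta$.

Write $u_j(n)=-\log f_n(z_j)$ and $\pi_j=Pf(x_j)$. Recursion (1) becomes

$$u_j^+=u_j+\log\pi_j,\qquad f^+(y_k)=\sigma^2+(1-\sigma^2)f(y_k)\sum_{j\ge k}\frac{a_j}{A_k\pi_j}.\tag{19}$$

At all times $f\le1/q^*_{\min}$ and $f(y_k)\ge\sigma^2$. Since $y_0$ emits every $x_j$, we conclude that

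$$u_j\ge-O(1),\qquad\log f(y_k)=O(1),\qquad\log\pi_j=O(1).$$

*Step 2 (An almost conserved quantity).* Put $B_k(n)=\sum_{j\ge k}a_ju_j(n)$. For $k<m$, Jensen's inequality in (19) gives

$$\log\frac{f_{n+1}(y_k)}{f_n(y_k)}\ge\log(1-\sigma^2)-\frac{B_k(n+1)-B_k(n)}{A_k}.$$

Summing over $\ell$ steps,

$$B_k(n+\ell)\ge B_k(n)-3\sigma^2a_k\ell-O(1).\tag{20}$$

*Step 3 (Transfer to the next letter).* We have

$$p(x_j)\pi_j=q(z_j)+a_jH_j,\qquad H_j=(1-\sigma^2)\sum_{i\le\min(j,m-1)}q(y_i)/A_i.$$

The sequence $H_j$ is nondecreasing, and $a_j/p(x_j)=(1+\sigma)^j/c$. Also $q(z_k)\le p(x_k)f(z_k)$. Hence, for $k<m$,

$$\pi_{k+1}\ge(1+\sigma)\big(\pi_k-f(z_k)\big)=(1+\sigma)\pi_k\big(1-f^+(z_k)\big).$$

So every step ending with $f^+(z_k)\le\sigma/4$ increases $u_{k+1}-u_k$ by at least $\sigma/2$.

Set $n_0=0$, and let $n_{k+1}$ be the first $n>n_k$ with $f_n(z_k)>\sigma/4$. This time is finite because $f_n\to1$ by Theorem 8. Put $\ell_k=n_{k+1}-n_k$ and $b_k=B_k(n_k)$. The increase just established applies to all but the last of these $\ell_k$ steps, so

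$$\tfrac\sigma2\ell_k\le u_{k+1}(n_{k+1})+u_k(n_k)+O(1).$$

Since $a_k\le2a_{k+1}$, this gives

$$\sigma a_k\ell_k\le4b_{k+1}+2b_k+O(1).$$

Moreover $u_k(n_{k+1})=O(1)$, so $b_{k+1}=B_k(n_{k+1})+O(1)$. Inequality (20) now yields

$$(1+12\sigma)b_{k+1}\ge(1-6\sigma)b_k-O(1).$$

*Step 4 (Conclusion).* We have $(1-6\sigma)/(1+12\sigma)\ge e^{-19\sigma}$ and $b_0=U+O(1)$. Since $b_m=a_mu_m(n_m)$,

$$u_m(n_m)\ge2^me^{-20\sigma m}U-O(1).$$

Now $D_{n_m}\ge q^*(z_m)(u_m(n_m)-1)$ and $D_0\le U$. Also $u_m(0)\le0$, and each step increases $u_m$ by at most $\log(1/p(x_m))\le m+1$. For $U$ large enough, therefore,

$$\frac{D_{n_m}}{D_0}\ge\frac{e^{-20\sigma m}}8,\qquad\frac{n_m}{1+U}\ge\frac{2^me^{-20\sigma m}}{2(m+1)}.$$

If (17) holds with an exponent $\kappa\ge0$, then by Lemma 2 it holds for these examples. Letting $m\to\infty$ gives $\kappa(\log2-20\sigma)\le20\sigma$. Hence $\kappa\le41\sigma\le60\sqrt\lambda$. ∎
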